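# Whose friends? Bargaining and the gender gap in marriage through friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether men and women rely equally on their friends to find a partner. We study the large marriage market of Bolletta and Merlino (2021) with homogeneous gains from marriage, and require marriages to form a matching among the singles who have met. When spouses' shares are fixed, the two genders always invest equally in socialization. When spouses bargain, and each receives the midpoint of his or her core payoffs, there is a sharp threshold in the probabilities of a direct meeting, $a$, and of divorce, $d$. If $a(1-d)(1-ad)\le 1/2$, the equilibrium is unique and symmetric. Otherwise, for an interval of socialization costs, the symmetric equilibrium is unstable and there are stable equilibria in which only one gender socializes. That gender obtains most of the gains from new marriages, but is the worse off of the two.

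## 1 Introduction

Economists have known since Becker (1973) that the alternatives available in the marriage market determine both who marries and how spouses divide the gains from marriage. Many of these alternatives come from friends, who were long the main channel through which American couples met (Rosenfeld et al., 2019). Social ties are costly to maintain and, at least within families, this work is unequally divided between men and women (Rosenthal, 1985).

Bolletta and Merlino (2021) propose a model in which individuals invest in friendships with people of their own gender, and married people pass the potential partners they meet to their single friends. They treat men and women as identical and study equilibria in which both invest the same amount. However, an introduction brings together two singles and requires the friend of only one of them. Each gender could therefore leave the networking to the other.

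This paper asks when that happens. The answer depends on what a single does with competing introductions. We keep the meeting technology of Bolletta and Merlino, with at most one direct meeting per person and homogeneous gains from marriage. We then let all singles choose among all the people they have met, and solve the resulting matching problem in a large market.

We first suppose that each spouse receives a fixed half of the gains. In this case every equilibrium is symmetric. This holds for all parameters, and whatever the correlation between the rankings that two potential partners give each other.

We then let spouses bargain, so that each receives the midpoint of his or her core payoffs. Let $a$ be the probability of a direct meeting and $d$ that of divorce. Our main result is that an asymmetric equilibrium exists for some socialization cost if and only if
$$a(1-d)(1-ad)>\tfrac12 .$$
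When divorce is rare, this says that slightly more than half of the population meets someone directly. Under this condition, we find the exact range of costs for which only one gender socializing is an equilibrium, and a cost above which the symmetric equilibrium is unstable. Near the highest cost compatible with socialization, any initial difference between the genders ends in complete specialization. Specialized equilibria survive under every core sharing rule that is applied component by component and treats isolated couples equally, under a slightly stronger condition.

The gap is not due to increasing returns. For a given total investment, equal investments produce the most marriages. It arises because a second potential partner is useless when shares are fixed, but raises one's share under bargaining. In a specialized equilibrium the sociable gender obtains most of the gains from new marriages, yet spends more than this advantage on socialization.

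This paper relates to the literature on gender differences in symmetric marriage markets. Hadfield (1999) and Kuvalekar (2026) obtain asymmetric investments in skills from specialization within the household. Kuvalekar also finds that a symmetric equilibrium can be fragile, under non-transferable utility and submodular match payoffs. Gelastopoulos (2026) obtains asymmetric selectivity from an adaptive rule. In our model investments do not change the gains from marriage, and transfers are what create the gap. Burdett et al. (1995) and Kultti et al. (2009) ask which side of a market searches when agents choose between searching and waiting. Here everyone can both send and receive introductions, so outside options are transmitted along chains of meetings.

We also build on the literature on networks. Friendships form as in Cabrales et al. (2011), and contacts are passed on as in Galeotti and Merlino (2014). Our sharing rule is due to Thompson (1981); Corominas-Bosch (2004) and Rong and Tang (2026) give bargaining foundations for it. Elliott (2015) and Gautier and Holzner (2017) study how outside options distort the formation of trading links. The recursions we use on trees follow Karp and Sipser (1981) for maximum matchings and Holroyd et al. (2020) for stable matchings. Bolletta and Merlino mention bargaining within the household as a topic for future research. To our knowledge, neither the symmetry result nor the threshold has been obtained before.

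Section 2 presents the model and Section 3 describes meetings in a large market. Section 4 studies fixed shares, Section 5 studies bargaining, and Section 6 concludes. Proofs are collected in Appendix A.

## 2 The model

### 2.1 Network formation

There are $n$ men and $n$ women, who initially form $n$ married couples. Each individual $i$ chooses a socialization investment $s_i\ge0$ at cost $cs_i$, with $c>0$. Two individuals $i,j$ of the same gender become friends with probability $\min\{s_is_j/\sum_k s_k,1\}$, independently across pairs. The sum runs over their gender, and no link forms if it is zero.

### 2.2 Meetings through friends

Each couple divorces with probability $d\in(0,1)$. Men and women are then paired uniformly at random, and each pair meets with probability $a\in(0,1)$. We call two people who meet in this way each other's *date*. A married individual whose date is single introduces the date to one of his or her single friends, chosen uniformly at random, if there is one. All draws are independent.

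The *meeting graph* $H$ links a single man and a single woman if they are dates or have been introduced.

### 2.3 Marriage formation

New marriages form a matching of $H$. Each marriage yields total gains of 2, and singles obtain 0. Spouses who did not divorce keep 1 each. We compare two regimes for new marriages.

**Fixed shares.** Each spouse obtains 1. To break ties, each link of $H$ carries a pair of scores $(T_m,T_f)$, his and hers, and individuals prefer partners to whom they give lower scores. These pairs are drawn independently across links from an arbitrary distribution on $[0,1]^2$ with uniform marginals. Marriages form a stable matching. The set of people who marry is the same in all stable matchings (McVitie and Wilson, 1970).

**Bargaining.** Utility is transferable. A payoff vector is in the core if it is non-negative, divides the gains of the couples in some matching, and gives at least 2 in total to every linked pair. Such a matching has maximum size, and the core contains a best point for men and a best point for women (Shapley and Shubik, 1971). Payoffs are the average of these two points. This rule treats the genders identically.

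This last stage is where we depart from Bolletta and Merlino (2021). They compute the probability of marriage channel by channel, and count introductions by one's own friends only for those without a date. We let singles use all their meetings, and count a marriage only when both partners are available. Our marriage rates therefore differ from theirs even at symmetric profiles.

### 2.4 Utilities and equilibrium

We work in the limit $n\to\infty$. The expected utility of individual $i$ is
$$EU_i=1-d+dV_i-cs_i,$$
where $V_i$ is the limit of $i$'s expected payoff conditional on divorce. An *equilibrium* is a pair $(s_m,s_f)$ such that, when men invest $s_m$ and women $s_f$, no individual gains by deviating. It is *symmetric* if $s_m=s_f$, and *one-sided* if exactly one investment is positive.

Since friendship takes two, zero investment by a whole gender is trivially self-enforcing. To exclude such coordination failures, we evaluate incentives at $s_r=0$ as the limit for $s_r\downarrow0$. Thus, in a one-sided equilibrium, the idle gender would not invest even if there were friends to be made.

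Let $R_r(s_m,s_f)$ be the marginal return to own investment for gender $r\in\{m,f\}$. An equilibrium is *stable* if it is locally asymptotically stable under the adjustment process
$$\dot s_r=s_r(R_r-c),\qquad r=m,f. \tag{1}$$

## 3 Meetings through friends in a large market

Define
$$\alpha=a(1-d),\qquad \beta=ad,\qquad \gamma=1-\beta,\qquad \rho=\alpha\gamma,\qquad \bar c=\alpha d^2 .$$
A single has a married date with probability $\alpha$ and a single date with probability $\beta$. Let also
$$\Upsilon_r=1-e^{-ds_r},\qquad q_r=\alpha\Upsilon_r,\qquad \Phi(t)=\frac{t}{-\ln(1-t)},\quad \Phi(0)=1 .$$
Here $\Upsilon_r$ is the probability of having a single friend, and $\Phi(\Upsilon_r)$ is the probability that a married friend with a contact to pass on chooses a given single.

We describe the component of a single in $H$ as a rooted tree. A node is *closed* if it is reached through its own date, and *open* otherwise.

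**Proposition 1.** *Consider a single of gender $r$ who invests $s_i$, while the others play $(s_m,s_f)$ with $s_r>0$ or $s_i=0$. His or her component converges in total variation to the following almost surely finite tree, in which all draws are independent and the root is open.*

1. *Every node of gender $r'$ has a Poisson number of closed children, introduced by its friends. The mean is $q_{r'}$, except at the root, where it is $\lambda=\alpha d\,\Phi(\Upsilon_r)s_i$.*
2. *An open man has at most one further child, obtained through his date. This child is closed with probability $\beta$ and open with probability $q_f$. The same holds for an open woman, with $q_m$ in place of $q_f$.*

Own investment matters only through $\lambda$, which equals $q_r$ when $s_i=s_r$. Writing $V_r(\lambda)$ for the root's expected payoff, we have
$$R_r=\bar c\,\Phi(\Upsilon_r)\,V_r'(q_r). \tag{2}$$
In both regimes $V_r$ will turn out to be strictly concave. Hence $(s_m,s_f)$ is an equilibrium if and only if $R_r\le c$ for both genders, with equality whenever $s_r>0$.

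We denote by $\mu$ the probability that a single remarries. It is the same for men and women, since there are as many single men as single women, and as many new husbands as new wives.

## 4 Fixed shares of the gains from marriage

**Proposition 2.** *Consider a large market with fixed shares and any distribution of scores. If $s_m>s_f$, then $R_m<R_f$, and conversely with the genders exchanged. An equilibrium exists, and every equilibrium is symmetric.*

The gender that socializes more always has the weaker incentive to do so. To see why, suppose that divorce is rare and networks are thin. An introduction benefits a man if he would otherwise stay single and the woman accepts him. Men's socialization lowers his return by a fraction of about $(1/2+a)\Upsilon_m$, through congestion and through his other introductions. Women's socialization lowers it by about $(3a/2)\Upsilon_f$, through his own date and through rivals for the woman. Since $a<1$, the first coefficient is the larger. Proposition 2 shows that the conclusion extends to all profiles and parameters.

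## 5 Bargaining over the gains from marriage

### 5.1 Exogenous friendship network

Call a node *free* if none of its children is free, so that leaves are free. Let $N$ be the number of free children of the root. We show in the Appendix that the root obtains $\min\{N,2\}$: nothing without a free contact, half of the gains with one, and all of the gains with two.

**Proposition 3.** *Consider a large market with bargaining. The system*
$$X=q_me^{-Y},\quad Y=q_fe^{-X},\quad g_m=1-e^{-Y}(\beta+q_fg_f),\quad g_f=1-e^{-X}(\beta+q_mg_m) \tag{3}$$
*has a unique solution. Moreover:*

1. *The payoffs $V_r$ are strictly concave, and*
$$R_m=\bar c\,\Phi(\Upsilon_m)e^{-X-Y}(1+g_mX),\qquad R_f=\bar c\,\Phi(\Upsilon_f)e^{-X-Y}(1+g_fY). \tag{4}$$
2. *The marriage rate is $\mu=2-e^{-X}-e^{-Y}+\beta e^{-X-Y}$. For given $s_m+s_f$, it is strictly decreasing in $|s_m-s_f|$.*

Here $X$ is the expected number of free women that a man meets through his friends, and $g_m$ is the probability that his date does not bring him one. By part 2, the technology gives no reason for the genders to specialize.

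### 5.2 Endogenous friendship network

We begin with symmetric equilibria.

**Proposition 4.** *Consider a large market with bargaining. If $c\ge\bar c$, the only equilibrium is $s_m=s_f=0$. If $c<\bar c$, there is exactly one symmetric equilibrium. It has positive investment and solves*
$$\bar c\,\Phi(\Upsilon)\,e^{-2X}\left[1+\frac{X(1-\beta e^{-X})}{1+X}\right]=c,\qquad Xe^X=\alpha\Upsilon. \tag{5}$$

To state the main result, let
$$\kappa(t)=\frac{1-\Phi(t)}{t\,\Phi(t)}=\frac12+\frac t3+\frac{t^2}4+\cdots .$$
When $\rho>1/2$, let $\Upsilon^*\in(0,1)$ be the unique solution of $\kappa(\Upsilon^*)=\rho$.

**Proposition 5.** *Consider a large market with bargaining and $c<\bar c$, and recall that $\rho=a(1-d)(1-ad)$.*

1. *If $\rho\le1/2$, the symmetric equilibrium is the only equilibrium, and it is stable.*
2. *If $\rho>1/2$, then:*

   (a) *A one-sided equilibrium exists if and only if $c\ge c_1:=\bar c\,e^{-\alpha\Upsilon^*}$. It is unique up to exchanging the genders, and it is stable if $c>c_1$. The investment of the sociable gender solves*
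   $$\bar c\,\Phi(\Upsilon)\,e^{-\alpha\Upsilon}(1+\rho\Upsilon)=c. \tag{6}$$

   (b) *There is $c_2\in(0,\bar c)$ such that the symmetric equilibrium is stable if $c<c_2$ and unstable if $c>c_2$.*

   (c) *If $c<\bar c\,\Phi(\Upsilon^*)e^{-2\alpha\Upsilon^*}$, the symmetric equilibrium is the only equilibrium.*

   (d) *If $c$ is close enough to $\bar c$, there are exactly three equilibria. From any $s_m>s_f>0$, process (1) converges to the one in which only men socialize, and from any $s_f>s_m>0$ to the one in which only women do.*

Suppose again that divorce is rare and networks are thin. Under bargaining, a man's second contact is worth as much as his first, because it raises his payoff from 1 to 2. Men's socialization now lowers his return only through congestion, by a fraction of about $\Upsilon_m/2$.

An introduction is worthless to him, however, if the woman has an alternative. She cannot have been passed to another man, because she has only one date. But her own friends may have found her someone, which happens with probability about $a\Upsilon_f$. The other gender's socialization thus discourages investment more than that of one's own gender when $a>1/2$.

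For the divorce rate $d=.015$ used by Bolletta and Merlino, the threshold is $a\approx.51$. At $a=.7$, numerical evaluation gives $c_1\approx c_2\approx.77\,\bar c$. Proposition 5 does not enumerate the equilibria in which both genders invest positive but unequal amounts. It shows that these can occur only if $\rho>1/2$, and only for costs between the ranges in (c) and (d).

### 5.3 Who gains from specialization

**Proposition 6.** *Consider a large market with bargaining, $\rho>1/2$ and $c_1\le c<\bar c$.*

1. *In a one-sided equilibrium, the sociable gender obtains more than half of the gains from new marriages, but has strictly lower expected utility than the other gender.*
2. *If $c$ is close enough to $\bar c$, a one-sided equilibrium has a higher marriage rate than the symmetric one.*

By part 1, shares within the household rank the genders in the opposite order to their welfare. The idle gender receives introductions at no cost. Part 2 is consistent with Proposition 3: near $\bar c$, the pursuit of outside options leads the sociable gender to invest more than both genders together do in the symmetric equilibrium.

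### 5.4 Other sharing rules

The existence of a gap does not depend on taking the midpoint of the core. Call a sharing rule *admissible* if it selects a core payoff vector in each component of $H$, depends only on the shape of that component and the genders in it, and gives 1 to each member of an isolated couple. The rule may favor either gender in larger components.

**Proposition 7.** *Suppose that $a(1-d)(1-4ad)>1/2$. There is $c'<\bar c$ such that, for every $c\in(c',\bar c)$ and every admissible rule, the two one-sided profiles defined by (6) are equilibria of the large market.*

For $d=.015$, the condition holds for all $a\ge.53$.

## 6 Conclusions

We have asked whether two identical genders share the work of finding partners through friends. In a large market with homogeneous gains and at most one date per person, they always do when marital shares are fixed. With bargaining, they do so for all socialization costs if and only if $a(1-d)(1-ad)\le1/2$. Beyond this threshold, and for an interval of costs, one gender can come to make all the introductions. The model does not say which one.

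Such a gap would not show in the fractions of husbands and wives who met through friends, which are equal by construction. It would show in whose friend made the introduction, and in how gains are shared. Our argument uses the fact that a single can be passed on only once, while receiving many introductions. How the threshold changes with several dates, or with differences in education, remains open.

## Appendix A: Proofs

We repeatedly use $\Phi(t)=\int_0^1(1-t)^\tau\,\mathrm d\tau$. This shows that $\Phi$ is concave and strictly decreasing on $[0,1)$, with $\Phi'(0)=-1/2$ and $\Phi(t)\to0$ as $t\to1$. Hence $L=-\Phi'/\Phi$ increases strictly from $1/2$ to $\infty$.

**Proof of Proposition 1.** Consider the graph on all individuals whose links are friendships, dates and initial marriages. By the standard exploration of sparse random graphs (see Bollobás et al., 2007), the ball of any fixed radius around $i$ converges in total variation to the corresponding ball of a tree. In this tree the following draws are independent:

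- A person of gender $r'$ has a Poisson$(s_{r'})$ number of new friends, with mean $s_i$ at the root.
- A person not reached through a date has one with probability $a$.
- A person reached through a friendship or a date is single with probability $d$.

A ball in $H$ is determined by a larger ball in this graph, together with the choices of the married. It therefore suffices to compute on the tree.

Take the root to be a man. Each of his friends is married and has a single date with probability $\alpha d$. Such a friend has $Z\sim$ Poisson$(ds_m)$ other single friends, and chooses the root with probability
$$E\frac1{1+Z}=\frac{1-e^{-ds_m}}{ds_m}=\Phi(\Upsilon_m).$$
By thinning, the root receives a Poisson$(\lambda)$ number of introductions. Each woman introduced has used her only date, so she is closed.

Independently, the root's date is single with probability $\beta$, and she is then closed. With probability $\alpha\Upsilon_f=q_f$, his date is married and introduces him to a single friend. That friend's own date is unexplored, so she is open. The married woman has no other date to pass on. The same computation applies at every later node.

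The open nodes form a path that continues at each step with probability at most $\alpha<1$. The closed nodes form branching processes with offspring means at most $\alpha$. The tree is thus almost surely finite, so convergence of balls implies convergence of the component. ∎

**Proof of Proposition 2.** In a finite rooted tree, define recursively a non-root node to be *willing* if it prefers its parent to each of its willing children. Moving down from the root, let each node not taken by its parent take its favorite willing child, if any.

This matching is stable. Indeed, consider a parent and a child who are not matched together. If the child is not willing, it marries someone it prefers to the parent. If the child is willing, the parent marries someone it prefers to the child. Hence the root marries if and only if it has a willing child.

Let $u(t)$ be the probability that, among the women introduced to a man by his friends, none is willing and receives from him a score of at most $t$. Define $w(t)$ likewise for a woman. A closed woman is willing with probability $w(T_f)$, given the scores on the link to her parent. Therefore
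$$u(t)=e^{-\Lambda(t)},\qquad \Lambda(t)=q_m\,E[\mathbf 1\{T_m\le t\}\,w(T_f)].$$
Put $\bar w=E[w(T_f)]$ and $z=E[u(T_m)w(T_f)]\in(0,1]$. As $\Lambda$ is continuous,
$$1-e^{-q_m\bar w}=\int_0^1e^{-\Lambda}\,\mathrm d\Lambda=q_mz .$$
Thus $\bar w=z/\Phi(q_mz)$. This also holds if $q_m=0$, since then $u\equiv1$.

A man at the root stays single with probability $Ce^{-\lambda\bar w}$, where $C\ge1-a$ does not depend on $\lambda$. So $V_m$ is strictly concave and $V_m'(q_m)=(1-\mu)\bar w$, with $\mu<1$. The same argument applies to women, with the same $z$ and the same $\mu$. By (2),
$$R_r=\bar c\,(1-\mu)\,z\,\frac{\Phi(\Upsilon_r)}{\Phi(\alpha z\Upsilon_r)},\qquad r=m,f .$$
For fixed $\theta=\alpha z<1$, the logarithmic derivative of $\Phi(t)/\Phi(\theta t)$ is $\theta L(\theta t)-L(t)<0$. Hence $s_m>s_f$ implies $R_m<R_f$. An equilibrium with $s_m>s_f$ would instead need $R_m=c\ge R_f$. The case $s_f>s_m$ is identical.

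Finally, the probability of each finite tree is continuous in $(q_m,q_f)$, and these probabilities sum to one. So the law of the tree is continuous in total variation, and $R_r(s,s)$ is continuous in $s$. It is at most $\bar c\,\Phi(\Upsilon)$, which tends to zero as $s\to\infty$. Either $R_r(0,0)\le c$, or $R_r(s,s)=c$ for some $s>0$. In both cases an equilibrium exists. ∎

**Proof of Proposition 3.** *Payoffs on a tree.* Let $\nu$ denote the size of a maximum matching. We use two facts about assignment games (Shapley and Shubik, 1971; Roth and Sotomayor, 1990, Chapter 8). Every core payoff vector divides the gains of the couples of every maximum matching. The highest core payoff of $i$ is $2[\nu(H)-\nu(H-i)]$.

Let $H_v$ be the subtree rooted at $v$. Splitting according to whether $v$ is matched to a child $j$ gives
$$\nu(H_v)-\nu(H_v-v)=\max\Big\{0,\ \max_j\big[1+\nu(H_j-j)-\nu(H_j)\big]\Big\}.$$
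By induction, the left side is 0 if $v$ is free and 1 otherwise. So the root's highest core payoff is $2\cdot\mathbf 1\{N\ge1\}$.

If $N\ge1$, some maximum matching joins the root to a free child $j$. Re-root the tree at $j$. Its former children are not free, and the former root is free if and only if $N=1$. The highest core payoff of $j$ is therefore $2\cdot\mathbf 1\{N=1\}$. It follows that the root's core payoffs form the interval
$$\big[\,2\cdot\mathbf 1\{N\ge2\},\ 2\cdot\mathbf 1\{N\ge1\}\,\big], \tag{A-1}$$
whose midpoint is $\min\{N,2\}$.

*Part 1.* Let $X$ be the mean number of free women introduced to a man by his friends, and $g_m$ the probability that an open man's date brings him no free child. Define $Y$ and $g_f$ likewise for women. By Proposition 1, a closed woman is free with probability $e^{-Y}$, and an open woman with probability $e^{-Y}g_f$. This gives (3).

The map $X\mapsto q_m\exp(-q_fe^{-X})$ is a contraction of $[0,\infty)$, so $X$ and $Y$ are unique, and both lie in $[0,1)$. The equations for $g_m,g_f$ are linear with determinant $1-XY>0$. The first two equations of (3) have the same Jacobian determinant, so the solution is smooth in $(q_m,q_f)$. Since $Xe^{-X}=q_me^{-X-Y}$ and $Ye^{-Y}=q_fe^{-X-Y}$, we have $X>Y$ if and only if $q_m>q_f$.

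For a man at the root, $N$ is the sum of a Poisson variable with mean $\xi=\lambda e^{-Y}$ and an independent Bernoulli variable with mean $1-g_m$. Thus
$$V_m(\lambda)=2-e^{-\xi}(1+g_m+g_m\xi),\qquad V_m'(\lambda)=e^{-Y}e^{-\xi}(1+g_m\xi). \tag{A-2}$$
The derivative is strictly decreasing because $0<g_m<1$. Setting $\xi=X$ gives (4).

*Part 2.* Total payoffs are twice the number of new couples, so $2\mu=V_m(q_m)+V_f(q_f)$. Multiplying the last two equations of (3) by $e^{-X}$ and $e^{-Y}$ and adding,
$$e^{-X}g_m(1+X)+e^{-Y}g_f(1+Y)=e^{-X}+e^{-Y}-2\beta e^{-X-Y}.$$
With (A-2), this yields the formula for $\mu$.

Solving (3) for $g_m$,
$$(1-XY)g_m=1-Ye^{X-Y}-\beta(1-Y)e^{-Y}. \tag{A-3}$$
Differentiating (3) gives $\partial X/\partial q_m=e^{-Y}/(1-XY)$ and $\partial Y/\partial q_m=-Y\,\partial X/\partial q_m$. Using (A-3), we get $\partial\mu/\partial q_m=e^{-X-Y}g_m$, and hence
$$\frac{\partial\mu}{\partial s_m}=d\,e^{-X-Y}g_m(\alpha-q_m).$$
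The analogous formula holds for women. Now (A-3) can be rewritten as
$$(1-XY)\frac{g_m}{\alpha-q_f}=1+\frac{1-a+(q_f+\beta)(1-e^{-Y})+\beta Ye^{-Y}}{\alpha-q_f}.$$
The right side increases strictly in $q_f$ and in $Y\in[0,1)$. If $s_m>s_f$, it is smaller than its counterpart with $(q_m,X)$ in place of $(q_f,Y)$. So $g_m(\alpha-q_m)<g_f(\alpha-q_f)$, that is, $\partial\mu/\partial s_m<\partial\mu/\partial s_f$. ∎

**Proof of Proposition 4.** Since $1+g_mX\le e^X$, and likewise for women, (4) gives
$$R_r\le\bar c\,\Phi(\Upsilon_r). \tag{A-4}$$
Also $R_r(0,0)=\bar c$. This settles the case $c\ge\bar c$, and shows that zero is not an equilibrium if $c<\bar c$.

At a symmetric profile, $X=Y$ and $Xe^X=\alpha\Upsilon$, so $X$ increases with $\Upsilon$. Moreover $g_mX=h(X)$, where $h(X)=X(1-\beta e^{-X})/(1+X)$. This gives (5). We have
$$h'(X)=\frac{1-\beta e^{-X}}{(1+X)^2}+\frac{X}{1+X}\,\beta e^{-X}\in(0,1].$$
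Hence the left side of (5) has a strictly negative derivative, and falls from $\bar c$ to 0 as $\Upsilon$ goes from 0 to 1. ∎

**Proof of Proposition 5.** Write $h_m=g_mX$, $h_f=g_fY$ and $\delta=X-Y$.

*Step 1: if $s_m>s_f$, then $h_m-h_f\le\rho(\Upsilon_m-\Upsilon_f)$.* Let
$$\psi(t)=e^{-t}+\int_0^1e^{-t\tau}\,\mathrm d\tau,\qquad \chi(t)=\int_0^1e^{t\tau}\,\mathrm d\tau .$$
On $[0,1]$ we have $-3/2\le\psi'\le0$, $\psi''\ge0$ and $\chi'\le1$. Also $(1-t)e^{-t}=1-t\psi(t)$ and $e^t=1+t\chi(t)$. From (A-3) and its counterpart for women, and from $q_m-q_f=Xe^Y-Ye^X$,
$$(1-XY)(h_m-h_f)=\gamma\delta-XY\big[2\sinh\delta-\beta(\psi(Y)-\psi(X))\big], \tag{A-5}$$
$$q_m-q_f=\delta-XY\big[\chi(X)-\chi(Y)\big]. \tag{A-6}$$
As $\delta>0$, the bracket in (A-5) is at least $2\delta-2\beta\delta=2\gamma\delta$. The right side of (A-5) is thus at most $\gamma\delta(1-2XY)\le\gamma\delta(1-XY)^2$. The right side of (A-6) is at least $\delta(1-XY)$. Therefore
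$$h_m-h_f\le\gamma\delta(1-XY)\le\gamma(q_m-q_f)=\rho(\Upsilon_m-\Upsilon_f).$$

*Step 2: an equilibrium with $s_m>s_f$ has $\kappa(\Upsilon_m)\le\rho$.* Such an equilibrium has $R_m\ge R_f$. By (4), Step 1 and $h_f\ge0$,
$$\frac{\Phi(\Upsilon_f)}{\Phi(\Upsilon_m)}\le\frac{1+h_m}{1+h_f}\le1+\rho(\Upsilon_m-\Upsilon_f).$$
Concavity of $\Phi$ gives
$$\frac{\Phi(\Upsilon_f)-\Phi(\Upsilon_m)}{\Upsilon_m-\Upsilon_f}\ge\frac{1-\Phi(\Upsilon_m)}{\Upsilon_m},$$
so the leftmost ratio above is at least $1+\kappa(\Upsilon_m)(\Upsilon_m-\Upsilon_f)$. The claim follows.

Since $\kappa(\Upsilon_m)>1/2$, there is no asymmetric equilibrium when $\rho\le1/2$. When $\rho>1/2$, an equilibrium with $s_m>s_f$ has $\Upsilon_f<\Upsilon_m\le\Upsilon^*$, and so $X,Y\le\alpha\Upsilon^*$. Then $c=R_m\ge\bar c\,\Phi(\Upsilon^*)e^{-2\alpha\Upsilon^*}$, which proves 2(c).

*Step 3: one-sided equilibria.* If $s_f=0$, then $Y=0$, $X=\alpha\Upsilon_m$ and $g_m=\gamma$. So $R_m$ is the left side of (6), which has a strictly negative derivative and falls from $\bar c$ to 0. Hence (6) has a unique solution $\Upsilon_m$, and it decreases in $c$.

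Women's return is $R_f=\bar c\,e^{-\alpha\Upsilon_m}$. It is at most $c=R_m$ if and only if $\Phi(\Upsilon_m)(1+\rho\Upsilon_m)\ge1$. This is equivalent to $\Upsilon_m\le\Upsilon^*$, and so to $c\ge c_1$. At this equilibrium the Jacobian of (1) is triangular, with eigenvalues $s_m\,\partial R_m/\partial s_m<0$ and $R_f-c$. The latter is negative when $c>c_1$. This proves 2(a).

*Step 4: stability of the symmetric equilibrium.* Define
$$D=\frac{\ln R_m-\ln R_f}{\Upsilon_m-\Upsilon_f}.$$
The numerator is smooth and vanishes on the diagonal, so $D$ extends continuously to the diagonal. At the symmetric equilibrium, the Jacobian of (1) has eigenvectors $(1,1)$ and $(1,-1)$. The first eigenvalue is negative by the proof of Proposition 4. The second has the sign of $D$.

Divide (A-5) and (A-6) by $\delta$ and let $\delta\to0$, noting that $1-X^2\chi'(X)=(1-X)e^X$. On the diagonal we obtain $D=\alpha J(X)-L(\Upsilon)$, where
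$$J(X)=\frac{P(X)}{(1-X^2)(1-X)e^X(1+h(X))},\qquad P(X)=\gamma-X^2\big[2+\beta\psi'(X)\big].$$
The bounds on $\psi'$ and $\psi''$ give $P'\le-4\gamma X$, and so $P\le\gamma(1-X^2)$. Wherever $P>0$, using $h'>0$,
$$\frac{J'}{J}\le-\frac{4X}{1-X^2}+\frac{2X}{1-X^2}+\frac{X}{1-X}=-\frac X{1+X}\le0 .$$
Thus $J$ decreases from $\gamma$ as long as it is positive, and stays non-positive afterwards.

Along the diagonal, $D$ therefore starts at $\rho-1/2$, decreases strictly while $J>0$, is negative once $J\le0$, and tends to $-\infty$ as $\Upsilon\to1$. If $\rho\le1/2$, it is negative for all $\Upsilon>0$, which completes part 1. If $\rho>1/2$, it changes sign exactly once. The equilibrium value of $\Upsilon$ falls from 1 to 0 as $c$ rises from 0 to $\bar c$, so 2(b) follows.

*Step 5: costs close to $\bar c$.* Let $\rho>1/2$. As $D(0,0)>0$, there is $\varepsilon>0$ such that $D>0$ on the square $Q=\{\Upsilon_m,\Upsilon_f\le\varepsilon\}$. Take $c>\max\{c_1,\bar c\,\Phi(\varepsilon)\}$. By (A-4), every equilibrium lies in $Q$. Since $R_m\ne R_f$ off the diagonal in $Q$, the only equilibria are the symmetric one and the two one-sided ones.

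Start (1) from $s_m>s_f>0$. The diagonal is invariant, so $s_m>s_f$ at all times. By (A-4), the path enters $Q$ in finite time and stays there. Also, $s_m$ is bounded away from zero, because $R_m>c$ near the origin. By compactness of $Q$, there is $\eta>0$ such that, from then on,
$$\frac{\mathrm d}{\mathrm dt}\ln\frac{s_m}{s_f}=R_m-R_f\ge\eta\,s_m\Big(1-\frac{s_f}{s_m}\Big).$$
So $s_m/s_f$ increases, and the right side is bounded below by a positive constant. Hence $s_f\to0$. Then $\dot s_m=s_m[R_m(s_m,0)-c+o(1)]$, and $R_m(\cdot,0)$ is strictly decreasing. Therefore $s_m$ converges to the solution of (6), which proves 2(d). ∎

**Proof of Proposition 6.** *Part 1.* Let men be the sociable gender, and write $q=q_m\in(0,1)$. By (3) and (A-2),
$$V_m=2-e^{-q}(1+\gamma+\gamma q),\qquad V_f=1-g_f=e^{-q}(\beta+\gamma q).$$
Hence $V_m-V_f=2[1-e^{-q}(1+\gamma q)]>0$.

By (6), $cs_m=d\,qe^{-q}(1+\gamma q)$. Expanding $e^q$ and using $2\sum_{k\ge3}1/k!<1/2$,
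$$\frac{e^q}{d}\,(EU_m-EU_f)=2e^q-(2+q)(1+\gamma q)<q\Big(1-2\gamma+\beta+\frac q2\Big).$$
Since $\gamma>\alpha$, Step 2 above gives $\gamma^2>\rho\ge\kappa(\Upsilon_m)\ge1/2+q/3$. In particular $2\gamma>1$, so
$$2\gamma-1=(2\gamma^2-1)+2\gamma\beta>\frac{2q}3+\beta .$$
It follows that $EU_m<EU_f$.

*Part 2.* Let $\ell=\ln(\bar c/c)\to0$ and $k=\beta+1/(2\alpha)$. In the one-sided equilibrium, (6) gives $\ell=kq+O(q^2)$. Thus
$$\mu=1-\gamma e^{-q}=\beta+\frac{\gamma\ell}{k}+O(\ell^2).$$
In the symmetric equilibrium, (5) gives $\ell=(k+1)X+O(X^2)$. Thus
$$\mu=\beta+\frac{2\gamma\ell}{k+1}+O(\ell^2).$$
The first is larger for small $\ell$ if $k<1$, which is equivalent to $\rho>1/2$. ∎

**Proof of Proposition 7.** Let $s_f=0$, let $s_m$ solve (6), and write $q=q_m$. Then $q\to0$ as $c\to\bar c$, and
$$\theta:=\frac c{\bar c}=1-\Big(\beta+\frac1{2\alpha}\Big)q+O(q^2).$$
Since $q_f=0$, every child of a man is a leaf. A man at the root is thus the center of a star, and by (A-1) he obtains $\min\{N,2\}$ under every admissible rule. So $s_m$ is optimal for men.

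Consider a woman who deviates to $s_i>0$. If she divorces, she receives $K\sim$ Poisson$(\lambda)$ introductions from her friends, where $\lambda=\alpha ds_i$. Her cost is $d\theta\lambda$. Let $G_k$ be the increase in her expected payoff from receiving $k$ such introductions rather than none. The deviation changes her utility by $d\,E[G_K-\theta K]$. It suffices to show that $G_k<\theta k$ for all $k\ge1$.

A man in her tree is free if and only if he is a leaf. A man introduced by her friends is free with probability $e^{-q}$. Her date brings her:

- no child, with probability $\gamma-q$;
- a free child, with probability $b=e^{-q}(\beta+\gamma q)$;
- a child who is not free, with probability $\beta+q-b=2\beta q+O(q^2)$.

She obtains 0 if $N=0$, exactly 1 in an isolated couple, and never more than 2. Her expected payoff when $K=0$ is therefore $b$, and
$$G_1\le(\gamma-q)e^{-q}+2b+2(\beta+q-b)-b=1-(1-3\beta)q+O(q^2).$$
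The assumption says that $1-3\beta>\beta+1/(2\alpha)$, so $G_1<\theta$ for small $q$. For $k\ge2$ and small $q$, we have $G_k\le2-b<2\theta\le k\theta$, because $b\to\beta>0$ and $\theta\to1$. None of these bounds depends on the rule, and the argument is the same with the genders exchanged. ∎

## References

Becker, G. S. (1973). A theory of marriage: Part I. *J Polit Econ* 81(4), 813–846.

Bolletta, U. and L. P. Merlino (2021). Marriage through friends. arXiv:2111.03825.

Bollobás, B., S. Janson, and O. Riordan (2007). The phase transition in inhomogeneous random graphs. *Random Struct Algorithms* 31(1), 3–122.

Burdett, K., M. Coles, N. Kiyotaki, and R. Wright (1995). Buyers and sellers: Should I stay or should I go? *Am Econ Rev* 85(2), 281–286.

Cabrales, A., A. Calvó-Armengol, and Y. Zenou (2011). Social interactions and spillovers. *Games Econ Behav* 72(2), 339–360.

Corominas-Bosch, M. (2004). Bargaining in a network of buyers and sellers. *J Econ Theory* 115(1), 35–77.

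Elliott, M. (2015). Inefficiencies in networked markets. *Am Econ J Microecon* 7(4), 43–82.

Galeotti, A. and L. P. Merlino (2014). Endogenous job contact networks. *Int Econ Rev* 55(4), 1201–1226.

Gautier, P. A. and C. L. Holzner (2017). Simultaneous search and efficiency of entry and search intensity. *Am Econ J Microecon* 9(3), 245–282.

Gelastopoulos, A. (2026). Feedback dynamics in matching networks drive behavioral differentiation despite overlapping objectives. arXiv:2606.31802.

Hadfield, G. K. (1999). A coordination model of the sexual division of labor. *J Econ Behav Organ* 40(2), 125–153.

Holroyd, A. E., J. B. Martin, and Y. Peres (2020). Stable matchings in high dimensions via the Poisson-weighted infinite tree. *Ann Inst H Poincaré Probab Stat* 56(2), 826–846.

Karp, R. M. and M. Sipser (1981). Maximum matchings in sparse random graphs. *Proc 22nd IEEE Symp Found Comput Sci*, 364–375.

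Kultti, K., A. Miettunen, T. Takalo, and J. Virrankoski (2009). Who searches? *Jpn Econ Rev* 60(2), 152–171.

Kuvalekar, A. (2026). Skill premia and pre-marital investments in marriage markets. arXiv:2605.10060.

McVitie, D. G. and L. B. Wilson (1970). Stable marriage assignment for unequal sets. *BIT* 10, 295–309.

Rong, K. and Q. Tang (2026). Credible Nash bargaining solution for bilateral trading networks. arXiv:2601.09198.

Rosenfeld, M. J., R. J. Thomas, and S. Hausen (2019). Disintermediating your friends: How online dating in the United States displaces other ways of meeting. *Proc Natl Acad Sci USA* 116(36), 17753–17758.

Rosenthal, C. J. (1985). Kinkeeping in the familial division of labor. *J Marriage Fam* 47(4), 965–974.

Roth, A. E. and M. Sotomayor (1990). *Two-Sided Matching*. Cambridge University Press.

Shapley, L. S. and M. Shubik (1971). The assignment game I: The core. *Int J Game Theory* 1, 111–130.

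Thompson, G. L. (1981). Auctions and market games. In *Essays in Game Theory and Mathematical Economics in Honor of Oskar Morgenstern*. Bibliographisches Institut, Mannheim.
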